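# On Asymptotically Easiest Functions for Hybrids of Standard Bit Mutation and Contiguous Hypermutation

Claude

*Autonomous unpublished manuscript*

**Abstract** The runtime of a search heuristic on its easiest function limits what it can achieve on any problem. Corus et al. proved that MINBLOCKS is an easiest function with a unique optimum for contiguous hypermutation (CHM), with expected optimisation time $\ln(2)n^2\pm O(n)$. They left open the corresponding question for hybrids of CHM and standard bit mutation (SBM). We answer it asymptotically for the (1+1) algorithm that uses SBM with probability $q$ and CHM otherwise. For $1/n\le q\le 1-\Omega(1)$ we determine the optimal expected hitting time from every starting point up to an additive $O(n/q)$, and define an explicit function, NEARBLOCKS, that attains it up to such a term. Under random initialisation the optimal time is $(en/q)\ln(nq)\pm O(n/q)$ for all $1/n\le q\le1$. The lower bounds hold for arbitrary selection rules and populations, with polynomially many initial points under random initialisation. With strict selection, MINBLOCKS remains easiest up to a factor $1+o(1)$ if and only if $nq\to0$. For $nq=\Theta(1)$ our bounds give the order $\Theta(n^2)$, but not the leading constant.

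**Keywords** Running time analysis · Easiest functions · Hybridisation · Evolutionary algorithms · Artificial immune systems

## 1 Introduction

Bio-inspired search heuristics often combine several mutation operators. One way to measure what a combination can achieve is to identify the fitness function on which it is fastest. This yields a lower bound for all other functions, and it shows which features of a search point the operators can exploit together.

For standard bit mutation (SBM) the answer is known. Doerr, Johannsen and Winzen [5] showed that ONEMAX is an easiest function with a unique optimum for the (1+1) EA. This was extended to populations and to stochastic domination by Sudholt [14], Witt [15] and Doerr [2]. More recently, Doerr, Janett and Lengler [6] considered static unary unbiased operators that flip $k$ bits with probability $\pi_k$. They proved the lower bound $(1-o(1))n\ln(n)/(\pi_1+\pi_{n-1})$ for all functions with a unique optimum, provided that $\pi_1+\pi_{n-1}=n^{-o(1)}$.

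These results do not cover the contiguous hypermutation (CHM) of the B-cell algorithm [10, 11], which depends on the order of the bits. Building on He, Chen and Yao [7], Corus, He, Jansen, Oliveto, Sudholt and Zarges [1] proved that MINBLOCKS is an easiest function for CHM, with expected optimisation time $\ln(2)n^2\pm O(n)$. For hybrids they proved upper bounds on the easiest functions of the individual operators. They also computed the easiest function of one hybrid for small $n$, and observed that it depends on the lengths of the blocks. They posed its description, and the same question for other hybridisation schemes, as open problems.

We extend their theorem on CHM to mixtures of the two operators. Let $q$ be the probability of using SBM, $H$ the Hamming distance, and $b(z)$ the number of cyclic 1-blocks of $z$, with $b(0^n)=b(1^n)=0$. Define

$$R_q(x)=\min\Big\{nq,\ \min_{z\in\{0,1\}^n}\Big(H(x,z)+\sqrt{nq\,b(z)}\Big)\Big\}.\tag{1}$$

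Our main result (Theorem 12) is that for $1/n\le q\le 1-\Omega(1)$ and every starting point $x$, the expected hitting time on an easiest function with unique optimum $1^n$ is

$$\frac{en}{q}\ln\big(1+R_q(x)\big)\pm O(n/q).$$

One explicit function attains this from all starting points simultaneously, and no population or selection rule can beat it.

The hybrid can be much faster than the bounds in [1] indicate. For $q=(\ln n)/n$ and random initialisation those bounds have order $n^2$, whereas the optimal time is $(e+o(1))\,n^2\ln\ln n/\ln n$. General conditions under which a mixed strategy can beat a pure one on a given function were studied in [8]. A term of the form $(n/q)\ln(nq)$ also arises when one-bit and two-bit flips are mixed on ONEMAX [3, 13].

Section 2 introduces the algorithms. In Sect. 3 we prove the lower bound. In Sect. 4 we define NEARBLOCKS, prove the matching upper bound, and treat small $q$, where the theorem of [1] reappears as the case $q=0$. Section 5 covers random initialisation, the other three hybridisation schemes of [1], and the role of block lengths.

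## 2 Preliminaries

Let $n\ge3$. Bit positions are taken modulo $n$. We write $x\oplus M$ for $x$ with the positions in $M$ flipped, and $a^+=\max\{a,0\}$. Implied constants are absolute, except for their dependence on assumptions such as $q\le1-\Omega(1)$.

For $c\ne c'$, the *arc* $[c,c')$ is the set $\{c,c+1,\dots,c'-1\}$. A *boundary* of $x$ is a position $c$ with $x[c-1]\ne x[c]$, and a *block* is the arc between two consecutive boundaries. Thus $x$ has $2b(x)$ boundaries. Flipping $[c,c')$ changes the boundary status of $c$ and $c'$ and of no other position. We let $h(x)=\min\{H(x,0^n),H(x,1^n)\}$.

SBM flips each bit independently with probability $1/n$. CHM chooses a uniform starting position and a uniform length in $\{0,\dots,n\}$, and flips the whole resulting segment, as in [1]. Each arc therefore has probability $1/(n(n+1))$. The empty set and the full set each have probability $1/(n+1)$. The flipped set never depends on the parent, so we may assume that the unique optimum is $1^n$.

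The algorithm $\mathrm{HA}_q$ keeps one search point. It mutates this point by SBM with probability $q$ and by CHM otherwise. The offspring replaces the parent if it is fitter (strict selection) or at least as fit (non-strict selection). Unless we say otherwise, bounds for a given function hold for both rules.

Let $T(A,f,x)$ be the expected number of offspring that $A$, started in $x$, creates until it finds the optimum of $f$. Let $T_q^*(x)$ be the minimum of $T(\mathrm{HA}_q,f,x)$ under strict selection, over all $f$ with unique optimum $1^n$. Our lower bounds apply to a much larger class of algorithms.

**Definition 1** A *$q$-algorithm* starts with a finite non-empty set $X_0$ of search points. In step $t=1,2,\dots$ it chooses a parent among all points seen so far, and one of four operations: SBM alone, CHM alone, both in succession, or copying. It then applies the operation with fresh randomness. Its choices may be randomised and may depend arbitrarily on $f$ and on the past.

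We require deterministic numbers $q_1,q_2,\dots$ such that, given the past, step $t$ uses SBM alone with probability at most $q_t$, and any $\ell$ consecutive numbers $q_t$ sum to at most $q\ell+1$.

In particular, $\mathrm{HA}_q$ is a $q$-algorithm. Any rule for choosing among the operations, however adaptive, gives a 1-algorithm.

MINBLOCKS ranks $1^n$ first, $0^n$ second, and all other strings by increasing $b$. Write $d(x)=T(\mathrm{HA}_0,\mathrm{MINBLOCKS},x)$. We use the following known results.

**Theorem 2**

(i) [7, Theorem 3] *For each $q$ there is a function that attains $T_q^*(x)$ for all $x$, and under which $x$ is fitter than $y$ exactly when $T_q^*(x)<T_q^*(y)$. Following [1], we call it* EASIESTHYBRID.

(ii) [1, Lemma 7, Theorems 8 and 9] *We have $d=T_0^*$, $d(1^n)=0$ and $d(0^n)=n+1$. For all other $x$,*

$$d(x)=\frac{n+1}2+G(b(x)),\qquad\text{where}\quad G(j)=\sum_{i=1}^{j}\frac{n(n+1)}{2i(2i-1)}.$$

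*For uniformly random $x$ we have $E(d(x))=\ln(2)n^2\pm O(n)$.*

(iii) [1, Theorem 13] *For $q<1$ we have $T(\mathrm{HA}_q,\mathrm{MINBLOCKS},x)\le d(x)/(1-q)$.*

**Theorem 3** (Additive and multiplicative drift [9, 5]) *Let $(Y_t)$ take finitely many non-negative values, with $Y_0>0$ fixed. Let $T$ be its first hitting time of 0, and let $\delta>0$.*

(i) *If before time $T$ the expected decrease, given the past, is at most $\delta$, then $E(T)\ge Y_0/\delta$.*

(ii) *If it is at least $\delta Y_t$ and all positive values are at least 1, then $E(T)\le(1+\ln Y_0)/\delta$.*

## 3 A Lower Bound for All Functions with a Unique Global Optimum

One CHM can change the Hamming distance to the optimum by a linear amount, while the number of blocks ignores their lengths. We use a potential that lies between these two measures.

The symmetric distance $h$, and the device of tracking its best value over all points seen, appear in [4, 6]. We apply this distance locally, in a sliding window. Potentials summed over windows have also been used for sorting by reversals [12].

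### 3.1 Notation and Definition

Fix an odd integer $w=2v+1$ with $3\le w\le n/2$.

**Definition 4** Let $m_i(x)$ be the number of occurrences of the minority bit of $x$ in the *window* $W_i=[i,i+w)$. Define

$$\Phi(x)=\frac1w\sum_{i=0}^{n-1}m_i(x),\qquad u(x)=\frac1{1+\Phi(x)}.$$

The potential $\Phi$ is invariant under complementation. Since every position lies in $w$ windows, we have $|\Phi(x)-\Phi(y)|\le H(x,y)$ and $\Phi(x)\le h(x)$.

**Lemma 5** *For every $x$ there is a $z$ with $H(x,z)+w\,b(z)\le16\Phi(x)$. If $\Phi(x)<w/32$, then $\Phi(x)=h(x)$.*

*Proof* The average of $\sum_{0\le k<\lceil n/w\rceil}m_{a+kw}(x)$ over all offsets $a$ is $\lceil n/w\rceil w\Phi(x)/n\le2\Phi(x)$. After a rotation we may assume that the sum for $a=0$ is at most $2\Phi(x)$.

Partition the positions into cells $\{kw,\dots,\min\{(k+1)w,n\}-1\}$. On the $k$-th cell let $z$ equal the majority bit of $W_{kw}$. Then $H(x,z)\le2\Phi(x)$.

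Suppose that $z$ changes value at the end of a cell. Then that cell contains an $i$ such that $W_i$ and $W_{i+1}$ have different majorities, so $m_i=v$. Consecutive values of $m$ differ by at most 1, and hence

$$\sum_{|a|\le v}m_{i+a}\ge v^2\ge w^2/9.$$

Any $w$ consecutive positions meet at most three cells, so each window occurs in at most three of these sums. Therefore $2b(z)w^2/9\le3w\Phi(x)$, that is, $w\,b(z)\le13.5\,\Phi(x)$. This proves the first claim.

If $\Phi(x)<w/32$, the first claim forces $b(z)=0$ and $h(x)<w/2$. The bit that is rarer in $x$ is then the minority in every window, so $\Phi(x)=h(x)$. □

### 3.2 The Effect of One Mutation

We first count the hypermutations that lead close to a constant string. The covering step in the proof is the standard one from the one-dimensional maximal inequality.

**Lemma 6** *If $0\le s<h(x)$, then at most $288(1+s)^2$ arcs $A$ satisfy $h(x\oplus A)\le s$.*

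*Proof* We may assume that $s$ is an integer and, by complementation, that $x$ has $h(x)$ ones. Call $A$ *close* if $x\oplus A$ has at most $s$ ones. If $h(x\oplus A)\le s$, then $A$ or its complement is close. It suffices to show that there are at most $144(1+s)^2$ close arcs.

Suppose first that $h(x)\le3s$. As $s<h(x)$, the ones of $x$ form a majority in every close arc. Choose a minimal family of close arcs whose union equals that of all close arcs. Among three arcs through one position, one is contained in the union of the other two. So this family covers each position at most twice, and its union has at most $4h(x)\le12s$ positions. An arc is determined by its first and last position, so there are at most $144s^2$ close arcs.

Now suppose that $h(x)>3s$, and fix a close arc $A=[c,c')$. Both $A$ and its complement have more than $2s$ positions. Any close arc $A'$ differs from $A$ in at most $2s$ positions. Hence $A'$ omits one of $c-2s-1,\dots,c-1$ and contains one of $c,\dots,c+2s$. It therefore starts within distance $2s$ of $c$. The same argument applies at $c'$, leaving at most $(4s+1)^2$ possibilities. □

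The next lemma is the core of the lower bound. Only SBM on its own can make $u$ grow multiplicatively. Every other operation contributes a small additive term.

**Lemma 7** *There is an absolute constant $C_1$ such that the following holds for every parent $x$ and its offspring $y$.*

(i) *For SBM alone, $E\big((u(y)-u(x))^+\big)\le u(x)/(en)+C_1/n^2$.*

(ii) *For CHM alone, $E\big((u(y)-u(x))^+\big)\le C_1w/n^2$.*

(iii) *For both operators in succession, $E\big((u(y)-u(x))^+\big)\le C_1w/n^2$.*

*Proof* Write $\Phi=\Phi(x)$. If $\Phi=0$, then $u(x)$ is maximal and all gains vanish. So let $\Phi>0$.

**(i)** Let $M$ be the set of flipped positions. Flipping one bit of a window with minority count $m$ has one of three effects. It lowers $m$ by 1 if the bit is in the minority. It leaves $m$ unchanged if the bit is in the majority and $m=v$. Otherwise it raises $m$ by 1.

*Single flips.* Among the windows containing $i$, let $g_i\in[0,1]$ be the fraction in which $x[i]$ is the minority bit. Then $\sum_ig_i=\Phi$ and $\Phi(x\oplus\{i\})\ge\Phi-g_i$. Flipping $i$ therefore raises $u$ by at most $g_i/((1+\Phi)\Phi)$. Since $\Pr(M=\{i\})=(1-1/n)^n/(n-1)$, we obtain

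$$E\big((u(y)-u(x))^+\,\mathbf 1_{|M|=1}\big)\le\frac{u(x)}{e(n-1)}.\tag{2}$$

*Multiple flips.* For any string $z$ let $\sigma(z,i)=1+\Phi(z)-\Phi(z\oplus\{i\})\in[0,2]$. A window with minority count $m$ contributes $2m$ to $w\sum_i\sigma(z,i)$, and a further $m+1\le2m$ if $m=v$. Hence $\sum_i\sigma(z,i)\le4\Phi(z)$.

Fix $k\ge2$ and choose positions $i_1,\dots,i_k$ independently and uniformly. Put $x_0=x$, $x_t=x_{t-1}\oplus\{i_t\}$ and $\sigma_t=\sigma(x_{t-1},i_t)$. Then

$$\Phi-\Phi(x_k)=\sum_t\sigma_t-k\le\sum_t\sigma_t-2\le\frac12\sum_{s<t}\sigma_s\sigma_t.$$

The last inequality is multilinear, so it suffices to check it on $\{0,2\}^k$. If $\ell$ entries equal 2, it reads $\ell-1\le\binom\ell2$.

Given the earlier positions, $\sigma_t$ has expectation at most $4(\Phi+k)/n\le4k(1+\Phi)/n$. Thus

$$E\big((\Phi-\Phi(x_k))^+\big)\le4k^4(1+\Phi)^2/n^2.$$

Since $1+\Phi\le(k+1)(1+\Phi(x_k))$, it follows that $E((u(x_k)-u(x))^+)\le4(k+1)k^4/n^2$.

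A set of $k$ positions has probability at most $n^{-k}$ under SBM. In our experiment it arises from $k!$ sequences, each of probability $n^{-k}$. Consequently

$$E\big((u(y)-u(x))^+\,\mathbf 1_{|M|\ge2}\big)\le\sum_{k\ge2}\frac{4(k+1)k^4}{k!\,n^2}=O(n^{-2}).\tag{3}$$

As $u\le1$, (2) and (3) prove (i).

**(ii)** Flipping no bit or all bits leaves $\Phi$ unchanged. For an arc $A=[c,c')$ let $\Delta(A)=\Phi-\Phi(x\oplus A)$.

Say that $W_i$ is *cut at $c$* if $c\in\{i+1,\dots,i+w-1\}$, and define

$$\varphi(c)=\frac1w\sum_{W_i\text{ cut at }c}m_i(x),\qquad\kappa=\frac1w\sum_{k=1}^{w-1}\min\{k,w-k\}=\frac{w^2-1}{4w}.$$

Then $\sum_c\varphi(c)=(w-1)\Phi$ and $\kappa\ge\max\{2/3,(w-1)/4\}$. Call $c$ *heavy* if $\varphi(c)>\kappa/8$. There are at most $32\Phi$ heavy positions.

A window cut at neither $c$ nor $c'$ is unchanged or complemented by $A$. So every arc satisfies

$$\Delta(A)\le\varphi(c)+\varphi(c')\le w.\tag{4}$$

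Call $A$ *separated* if $c$ and $c'$ have cyclic distance at least $w$. Then no window is cut at both. If a window with minority count $m$ is cut into parts of sizes $k$ and $w-k$ and one part is flipped, the triangle inequality shows that its new count is at least $|m-\min\{k,w-k\}|$. The windows cut at $c$ therefore contribute at least $|\varphi(c)-\kappa|$ to $\Phi(x\oplus A)$, and likewise for $c'$. For separated arcs we get

$$\Delta(A)\le\min\{\kappa,2\varphi(c)-\kappa\}+\min\{\kappa,2\varphi(c')-\kappa\}.\tag{5}$$

This has two consequences for separated arcs. We always have $\Delta(A)\le2\min\{\varphi(c),\varphi(c')\}$. If neither $c$ nor $c'$ is heavy, then $\Delta(A)\le-3\kappa/2\le-1$.

We sum $\Delta^+$ over the separated arcs by choosing a heavy endpoint first. For the other arcs we use (4), noting that each position has fewer than $2w$ others at distance below $w$. This gives

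$$\sum_A\Delta(A)^+\le2\cdot32\Phi\cdot2w\Phi+4w^2\Phi=128w\Phi^2+4w^2\Phi.\tag{6}$$

Counting the two trivial mutations, the non-separated arcs and the arcs with a heavy endpoint also gives

$$\Pr\big(\Phi(y)<\Phi+1\big)\le\frac{2+2w+64\Phi}{n+1}.\tag{7}$$

Let $N(s)$ be the number of arcs with $\Phi(x\oplus A)\le s$. Then

$$\sum_A\big(u(x\oplus A)-u(x)\big)^+=\int_0^\Phi\frac{N(s)}{(1+s)^2}\,ds,\qquad\sum_A\Delta(A)^+=\int_0^\Phi N(s)\,ds.$$

We split the first integral at $w/32$.

If $s<\min\{\Phi,w/32\}$, every arc counted by $N(s)$ satisfies $h(x\oplus A)\le s$ by Lemma 5, while $h(x)\ge\Phi>s$. By Lemma 6, this range contributes at most $288w/32=9w$.

The remaining range is empty unless $\Phi>w/32$, in which case (6) is at most $256w\Phi^2$. If $s\ge w/32$ and $N(s)>0$, then (4) gives $\Phi\le s+w\le33s$. This range therefore contributes at most $(33/\Phi)^2\cdot256w\Phi^2=O(w)$. Division by $n(n+1)$ proves (ii).

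**(iii)** The two operators commute. So let $x'$ result from $x$ by CHM, and let $y=x'\oplus M$ result from $x'$ by SBM. Let $B$ be the event $\Phi(x')<\Phi+1$. If $B$ fails and $|M|=1$, then $u(y)\le u(x)$. Hence

$$(u(y)-u(x))^+\le(u(x')-u(x))^++(u(y)-u(x'))^+\big(\mathbf 1_{|M|\ge2}+\mathbf 1_{|M|=1}\mathbf 1_B\big).$$

Apply (ii) to the first term, and (2) and (3) with parent $x'$ to the second. The expectation is at most $O(w/n^2)+E(u(x')\mathbf 1_B)/(e(n-1))$. Finally, (7) and (ii) yield

$$E(u(x')\mathbf 1_B)\le\frac{\Pr(B)}{1+\Phi}+E\big((u(x')-u(x))^+\big)=O(w/n).\qquad\square$$

### 3.3 Expected Hitting Time

We now choose the window length to suit the starting points.

**Theorem 8** *Let $1/n\le q\le1$. Let $T$ be the number of steps that a $q$-algorithm started with $X_0$ needs on any function with unique optimum $1^n$, and let $R=\min_{x\in X_0}R_q(x)$. There is an absolute constant $C_2$ such that for all $t\ge0$,*

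$$\Pr(T\le t)\le\frac{C_2\,e^{qt/(en)}}{1+R}.$$

*Consequently $E(T)\ge(en/q)\ln(1+R)-O(n/q)$.*

*Proof* Put $Q=nq$ and $\delta=q/(en)$. For $R<8$ the tail bound is trivial if $C_2\ge9$. So assume $8\le R\le Q\le n$.

Let $w$ be the least odd integer with $w\ge\max\{3,Q/R\}$. Then $w\le Q/R+2\le\min\{3Q/R,n/2\}$. For $x\in X_0$ and every $z$, the inequality of arithmetic and geometric means and (1) give

$$H(x,z)+w\,b(z)\ge H(x,z)+\sqrt{Q\,b(z)}-R/4\ge3R/4.$$

By Lemma 5, $\Phi(x)\ge3R/64$.

Let $U_t$ be the largest value of $u$ among all points seen up to step $t$. Then $U_0\le22/R$, and $U_t=1$ if $T\le t$. The parent $x$ in step $t$ has $u(x)\le U_{t-1}$, so its offspring $y$ satisfies $U_t-U_{t-1}\le(u(y)-u(x))^+$. Lemma 7 implies

$$E(U_t)\le\Big(1+\frac{q_t}{en}\Big)E(U_{t-1})+\frac{C_1w}{n^2}.$$

Any $\ell$ consecutive factors $1+q_t/(en)$ have product at most $2e^{\delta\ell}$. For integer $t$ we obtain

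$$\Pr(T\le t)\le E(U_t)\le2e^{\delta t}\Big(U_0+\frac{C_1w}{n^2\delta}\Big)\le2e^{\delta t}\,\frac{22+3eC_1}{R}.$$

This proves the tail bound, which extends to real $t$ by rounding down.

Let $t^*=\delta^{-1}\ln((1+R)/C_2)$. If $t^*>0$, then

$$E(T)\ge\int_0^{t^*}\big(1-e^{\delta(t-t^*)}\big)\,dt\ge t^*-1/\delta.$$

If $t^*\le0$, the bound $E(T)\ge t^*-1/\delta$ is trivial. □

## 4 Hybrid Algorithms on an Asymptotically Easiest Function

### 4.1 Notation and Definition

A hypermutation that removes a block exactly must hit two boundaries. In a hybrid it may miss both, because SBM can repair the remaining bits in parallel. The following function rewards such approximate removals, with a tolerance that grows as blocks become scarce.

**Definition 9** For $K>0$ let

$$\rho_j=\min\big\{\sqrt{K/j},\,(K/j)^2\big\},\qquad\psi(j)=\sum_{i=1}^j\rho_i,\qquad D_K(x)=\min_z\big(H(x,z)+\psi(b(z))\big).$$

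Define $\mathrm{NEARBLOCKS}_K(1^n)=1$, and $\mathrm{NEARBLOCKS}_K(x)=-D_K(x)$ for $x\ne1^n$.

The quantity $D_K$ is a penalised fit by a piecewise constant string, of the kind familiar from change-point estimation. It can be computed with $O(n^2)$ arithmetic operations by dynamic programming over the first bit, the position, the current bit and the number of boundaries of $z$.

Comparing the sum with an integral gives

$$\psi(j)\le2\sqrt{Kj}\qquad\text{and}\qquad\psi(j)<3K.\tag{8}$$

It follows that

$$D_K(x)\le\frac{3K}{nq}\,R_q(x)\qquad\text{whenever }K\ge nq>0.\tag{9}$$

For $K\le1/3$ we have $\psi<1$, so the minimum in $D_K(x)$ is attained at $z=x$. In this case NEARBLOCKS ranks the search points exactly as MINBLOCKS does.

### 4.2 Expected Optimisation Time

Let $\Gamma_S(x)$ and $\Gamma_C(x)$ denote $E((D_K(x)-D_K(y))^+)$, where $y$ is created from $x$ by SBM and by CHM, respectively. Each operator reduces one of the two terms of $D_K$ at a rate proportional to that term.

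**Lemma 10** *If $z$ attains the minimum in $D_K(x)$, then*

$$\Gamma_S(x)\ge\frac{H(x,z)}{en}\qquad\text{and}\qquad\Gamma_C(x)\ge\frac{K\,\psi(b(z))}{24n^2}.$$

*Proof* Flipping exactly one position in which $x$ and $z$ differ lowers $D_K$ by at least 1. Each such mutation has probability at least $1/(en)$. This proves the first bound.

For the second bound we may assume $j=b(z)\ge1$. Write $\rho=\rho_j$. Every block of $z$ has length at least $\rho$, since flipping a shorter block would produce a better choice of $z$.

Choose an ordered pair $(c,c')$ of distinct boundaries of $z$, and offsets $a,a'\in\{0,\dots,\lfloor\rho/2\rfloor\}$. The position $c+a$ lies in the block starting at $c$, and $c'+a'$ lies in the block starting at $c'$. Different choices thus give different arcs $[c+a,c'+a')$.

Let $y=x\oplus[c+a,c'+a')$ and $z'=z\oplus[c,c')$. Then $b(z')=j-1$ and $H(y,z')\le H(x,z)+a+a'$. Hence

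$$D_K(x)-D_K(y)\ge\rho-a-a'.$$

Averaged over the offsets, the right-hand side is at least $\rho/2$. There are at least $\max\{1,\rho^2\}/4$ pairs of offsets, so

$$\Gamma_C(x)\ge\frac{2j(2j-1)}{n(n+1)}\cdot\frac{\max\{\rho,\rho^3\}}8\ge\frac{j^2\max\{\rho,\rho^3\}}{8n^2}.$$

We finish with (8). If $j\le K$, then $j^2\rho^3=K\sqrt{Kj}\ge K\psi(j)/2$. If $j>K$, then $j^2\rho=K^2\ge K\psi(j)/3$. □

We state the resulting upper bound in a form that also covers other hybridisation schemes.

**Lemma 11** *Let $\alpha,\beta>0$ and $K=9n\alpha/\beta\ge1$. Consider an elitist algorithm with one current search point on $\mathrm{NEARBLOCKS}_K$. Suppose that one generation from any $x$ lowers $D_K$ by at least $\alpha\Gamma_S(x)+\beta\Gamma_C(x)$ in expectation, and leads from $0^n$ to $1^n$ with probability at least $\beta/(n+1)$. Then the expected number of generations from $x$ is at most*

$$\frac{en}\alpha\Big(1+\ln\big(1+D_K(x)\big)\Big)+\frac{n+1}\beta.$$

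*Proof* By Lemma 10 and $9/24>1/e$, the expected decrease of $D_K$ is at least $\alpha D_K/(en)$. The function $D_K$ vanishes on $0^n$ and $1^n$. It is at least 1 elsewhere, because $\rho_1=\sqrt K\ge1$. Theorem 3(ii) bounds the expected time to reach a constant string by the first term. From $0^n$ no other point than $1^n$ is accepted, which gives the second term. □

**Theorem 12** *Let $1/n\le q<1$ and $K=9nq/(1-q)$. For every $x$, both $T_q^*(x)$ and $T(\mathrm{HA}_q,\mathrm{NEARBLOCKS}_K,x)$ lie between*

$$\frac{en}q\ln\big(1+R_q(x)\big)-O\Big(\frac nq\Big)\qquad\text{and}\qquad\frac{en}q\ln\big(1+R_q(x)\big)+O\Big(\frac nq+\frac n{1-q}\Big).$$

*In particular, if $q\le1-\Omega(1)$, then no $q$-algorithm started in $x$, on any function with unique optimum $1^n$, is faster in expectation than $\mathrm{HA}_q$ on $\mathrm{NEARBLOCKS}_K$ by more than $O(n/q)$ steps.*

*Proof* The lower bounds follow from Theorem 8. For the upper bound apply Lemma 11 with $\alpha=q$ and $\beta=1-q$. By (9), $D_K(x)\le27R_q(x)/(1-q)$. Since $-\ln(1-q)\le q/(1-q)$, we have

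$$\ln(1+D_K(x))\le\ln(1+R_q(x))+\ln27+\frac q{1-q},$$

and the claim follows. □

### 4.3 Rare Standard Bit Mutations

It remains to consider small $q$. For $q=0$, the next theorem recovers [1, Theorem 8] and extends it to arbitrary populations and selection rules. As in [1, 7], the proof uses a hitting time as the drift function.

**Theorem 13** *Let $0\le q<1$. Consider a $q$-algorithm started in a single point $x$ that has $q_t=q$ for all $t$ and never applies both operators in one step. On every function with unique optimum $1^n$, its expected hitting time is at least $d(x)/(1+3nq)$. In particular, with strict selection,*

$$\frac{d(x)}{1+3nq}\le T_q^*(x)\le T(\mathrm{HA}_q,\mathrm{MINBLOCKS},x)\le\frac{d(x)}{1-q}.$$

*Moreover, with strict selection, $\max_{x\ne1^n}T(\mathrm{HA}_q,\mathrm{MINBLOCKS},x)/T_q^*(x)$ tends to 1 if and only if $nq\to0$.*

*Proof* Let $x'\ne1^n$ be a parent and $y$ its offspring. MINBLOCKS ranks points by $d$. For CHM, the one-step equation for the hitting time $d$ therefore gives $E((d(x')-d(y))^+)=1$.

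For SBM let $j=b(x')$. Each of the $2j$ boundaries disappears with probability at most $2/n$, so $E((j-b(y))^+)\le2j/n$. The function $G$ is increasing and concave, with $G(0)=0$ and $G\le\ln(2)n(n+1)$. Hence $G(j)-G(j')\le(j-j')G(j)/j$ for $j'<j$. Also $0\le d(z)-G(b(z))\le n+1$ for all $z$. Together these facts give

$$E\big((d(x')-d(y))^+\big)\le(1+2\ln2)(n+1)\le1+3n.$$

Thus the smallest value of $d$ seen so far decreases by at most $1+3nq$ per step in expectation. Theorem 3(i) gives the lower bound, and Theorem 2(iii) gives the upper bound. If $nq\to0$, their ratio tends to 1.

Otherwise, pass to a subsequence on which $nq\to\xi\in(0,\infty]$, and take $x=0^{\lfloor n/2\rfloor}1^{\lceil n/2\rceil}$. On MINBLOCKS only constant strings are accepted from $x$, so the expected time is at least $(1/2-o(1))n^2$.

If $\xi=\infty$, then $T_q^*(x)=o(n^2)$. This follows from Theorem 12 for $q\le1/2$, and from Theorem 3(ii) applied to ONEMAX for $q>1/2$.

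If $\xi<\infty$, take a function with the following five levels, from best to worst: $1^n$, $0^n$, the strings with one zero, $x$, and everything else. Exactly six arcs improve $x$. Two of them lead to constant strings and four to strings with one zero. SBM improves $x$ only with probability $n^{-\Omega(n)}$. A string with one zero moves to a constant string with probability $(2+\xi/e+o(1))/n^2$ per step, and $0^n$ is left after $O(n)$ expected steps. Therefore

$$T_q^*(x)\le\Big(\frac16+\frac23\cdot\frac1{2+\xi/e}+o(1)\Big)n^2.$$

The constant on the right is smaller than $1/2$. □

## 5 Consequences for Hybridisation

### 5.1 The Gain from Combining Both Operators

**Corollary 14** *Let $1/n\le q\le1$. Every $q$-algorithm started with polynomially many uniformly random points needs at least $(en/q)\ln(nq)-O(n/q)$ expected steps on every function with a unique optimum. Conversely, $\mathrm{HA}_q$ needs at most $(en/q)\ln(nq)+O(n/q)$ expected steps on $\mathrm{NEARBLOCKS}_{9nq/(1-q)}$ if $q\le1/2$, and on* ONEMAX *if $q>1/2$.*

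*Proof* In a uniformly random string, each of the positions $1,\dots,n-1$ is a boundary independently with probability $1/2$. By Chernoff and union bounds, all initial points $x$ have $b(x)\ge n/5$ with probability $1-e^{-\Omega(n)}$.

Since $b(x)\le b(z)+H(x,z)$, every $z$ then satisfies $b(z)\ge n/10$ or $H(x,z)\ge n/10$. Hence $R_q(x)\ge nq/10$, and Theorem 8 gives the lower bound.

For $q\le1/2$ the upper bound follows from Theorem 12 and $R_q\le nq$. On ONEMAX, Theorem 3(ii) gives $(en/q)(1+\ln n)$, which suffices for $q>1/2$. □

The table summarises the optimal expected time of $\mathrm{HA}_q$ under random initialisation. It compares this with the better of the two upper bounds that [1, Theorem 13] gives for ONEMAX and MINBLOCKS. Factors $1\pm o(1)$ are omitted.

| Probability $q$ of SBM | Upper bound from [1] | Optimal time |
|---|---|---|
| $o(1/n)$ | $\ln(2)n^2$ | $\ln(2)n^2$ |
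| $\Theta(1/n)$ | $\ln(2)n^2$ | $\Theta(n^2)$ |
| $(\ln n)/n$ | $\ln(2)n^2$ | $en^2\ln\ln n/\ln n$ |
| $n^{-\gamma}$ for constant $0<\gamma<1$ | $en^{1+\gamma}\ln n$ | $(1-\gamma)en^{1+\gamma}\ln n$ |
| $\Theta(1)$ | $(en/q)\ln n$ | $(en/q)\ln n$ |

The case $q=1$ of Corollary 14 covers fully adaptive operator selection. From a random start, no hyper-heuristic based on the four operations of Definition 1 beats $en\ln n-O(n)$ on any function with a unique optimum.

### 5.2 Other Hybridisation Schemes

Corus et al. [1] consider three further elitist schemes.

- **(1+1) HA-chained** applies SBM with probability $p_1$ and, independently, CHM with probability $p_2$, and then selects.
- **(1+2) HA** creates one offspring with each operator and keeps a best of the three points.
- **2×(1+1) HA** alternates between the operators and selects after each.

NEARBLOCKS is asymptotically easiest for these schemes as well.

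**Theorem 15** *Let $A$ be the (1+1) HA-chained with $p_2=\Omega(1)$ and $q:=p_1(1-p_2)\ge1/n$, and put $K=36nq/p_2$. Alternatively, let $A$ be the (1+2) HA or the 2×(1+1) HA, and put $q=1/2$ and $K=36n$. Then for every $x$,*

$$T(A,\mathrm{NEARBLOCKS}_K,x)=\frac{en}q\ln\big(1+R_q(x)\big)\pm O(n/q).$$

*The lower bound holds for $A$ on every function with unique optimum $1^n$.*

*Proof* The chained scheme is a $q$-algorithm with $q_t=q$. For the other two schemes, $q_t$ alternates between 0 and 1. Theorem 8 gives the lower bounds.

For the upper bounds, note that SBM flips no bit with probability $(1-1/n)^n\ge1/4$. The chained scheme acts as SBM alone with probability $q$. On a disjoint event of probability at least $p_2/4$ it acts as CHM alone. So Lemma 11 applies with $\alpha=q$ and $\beta=p_2/4$.

For the other two schemes, let a generation consist of one SBM and one CHM. If the alternating scheme starts with CHM, we disregard its first step, which cannot increase $D_K$. A generation gains at least as much as its SBM does. If that SBM flips no bit, it gains as much as a CHM applied to the same parent. So Lemma 11 applies with $\alpha=1$ and $\beta=1/4$, and each generation takes two steps.

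In all cases (9) gives $D_K(x)=O(R_q(x))$, which completes the proof. □

### 5.3 On the Ranking Induced by the Exact Easiest Function

For $n=6$, the computation in [1] shows that strings with equally many ones and equally many blocks can lie on different levels of EASIESTHYBRID. We now describe the ranking for large $n$, and show that block lengths affect even the leading constant of the hitting time.

**Corollary 16** *For each constant $q\in(0,1)$ there is a constant $C$ such that, for $n\ge1/q$,* EASIESTHYBRID *ranks $y$ above $x$ whenever $1+R_q(x)\ge C(1+R_q(y))$.*

*For $n=2k^2$, the strings*

$$x=(0^k1^k)^k\qquad\text{and}\qquad y=0^{k^2-k+1}\,1^{k^2-k+1}\,(01)^{k-1}$$

*have the same* ONEMAX *value and the same* MINBLOCKS *value, but*

$$T^*_{1/2}(x)=\tfrac32\,en\ln n\pm O(n)\qquad\text{and}\qquad T^*_{1/2}(y)=en\ln n\pm O(n).$$

*Proof* The first claim follows from Theorems 12 and 2(i).

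Both strings have $k^2$ ones and $k$ 1-blocks, and $nq=k^2$ for $q=1/2$.

Consider (1) for $y$. A constant $z$ costs $k^2$, and any other $z$ costs at least $k$. Removing the $k-1$ isolated zeros gives a $z$ of cost $2k-1$. Hence $R_{1/2}(y)=\Theta(k)$.

For $x$, the choice $z=x$ costs $k^{3/2}$. Any $z$ with $b(z)>k/2$ costs at least $k^{3/2}/\sqrt2$. Now let $b(z)\le k/2$. The $2k$ arcs $[c-\lfloor k/2\rfloor,c+\lfloor k/2\rfloor)$ around the boundaries $c$ of $x$ are disjoint, and $z$ is constant on at least $k$ of them. So $H(x,z)\ge k\lfloor k/2\rfloor$. Hence $R_{1/2}(x)=\Theta(k^{3/2})$.

Theorem 12 now gives both hitting times. □

## 6 Conclusions

We have extended the analysis of easiest functions from contiguous hypermutation to its hybrids with standard bit mutation. With strict selection, MINBLOCKS remains easiest up to a factor $1+o(1)$ precisely as long as $nq\to0$. For $1/n\le q\le1-\Omega(1)$, the quantity $R_q(x)$ determines the optimal expected hitting time from every point up to $O(n/q)$. NEARBLOCKS attains this time, and populations or other selection rules gain at most $O(n/q)$ steps. The same description holds for the other three schemes of [1] under the conditions of Theorem 15.

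Our description is asymptotic and does not identify the individual fitness levels of EASIESTHYBRID. The leading constant for $nq=\Theta(1)$ also remains open, as does the easiest function for hypermutations that flip each bit of the chosen segment with probability $r<1$.
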